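# Minimax error probabilities for the number of factors and the insufficiency of the left Gram matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of factors in a $p\times T$ panel $Y$ is usually estimated from the left Gram matrix $YY^\top$. We determine how small the probability of a wrong answer can be, with and without this restriction. There are at most $L$ pervasive factors, where $L\ge2$ is fixed, $T\ge 3L+2$ and $p$ exceeds a constant. The factors have a joint density dominated by a Gaussian one. The errors are weakly stationary and satisfy a Hanson–Wright inequality, and their dependence is otherwise unknown. Up to a constant factor in the base, the minimax error probability is
$$\Big(\frac{\log p}{p}+\sqrt{\frac{\log p}{pT}}\Big)^{(T-L+1)/2}.$$
It is attained by thresholding the singular values of a differenced right Gram matrix. Among functions of $YY^\top$, the optimal base is instead $\log p/p+1/T$. Gaussian MA(1) errors with a known law already force the term $1/T$. Under such errors and fixed $T$, no function of $YY^\top$ consistently distinguishes one pervasive factor from two. Both rates are extended to weaker factors.

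**Keywords:** Approximate factor model; error exponent; Gram matrix; minimax lower bound; number of factors; short panels

## 1. Introduction

A $p\times T$ data matrix $Y$ has a left Gram matrix $YY^\top$ and a right Gram matrix $Y^\top Y$. Their nonzero eigenvalues coincide, and these are the usual source of information on the number $K$ of factors in the model
$$Y=AF^\top+U. \tag{1.1}$$
Here $A$ is the $p\times K$ loading matrix, $F$ is the $T\times K$ factor matrix, and $U=(u_1,\dots,u_T)$ contains the errors. Information criteria (Bai and Ng [3]), eigenvalue differences (Onatski [14]), eigenvalue ratios (Ahn and Horenstein [1]) and correlation matrix thresholding (Fan, Guo and Zheng [6]) are all functions of $YY^\top$ when applied to uncentered data.

Zhang, Zhou and Wang [20] went beyond consistency and asked how fast the probability of a wrong answer decays under temporal dependence. For pervasive factors, their Theorem 4.1 states a bound of the form $\exp\{-c\max(p,T)\}$ for the eigenvalue ratio estimator when $p$ and $T$ have different orders. This raises two questions. What is the best bound that any estimator can satisfy? Can it be reached from the left Gram matrix, as in [20]?

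Related work treats neighboring problems. For white noise, Bianchi et al. [4] obtained error exponents for detecting one source when $p/T$ converges and the signal-to-noise ratio is fixed. Onatski, Moreira and Hallin [15] and Cai, Ma and Wu [5] studied detection boundaries. Gassiat and Naulet [10] studied minimax error probabilities for the order of a Gaussian mixture.

For serially correlated noise, Vinogradova, Couillet and Hachem [18] whiten the data by a Toeplitz estimate before testing, again with $p/T$ convergent. For fixed $T$, Bai [2] showed that principal components need spherical errors to recover the factors. Fortin, Gagliardini and Scaillet [8, 9] test the number of factors in short panels using sphericity, instruments or a diagonal temporal covariance. None of these works gives the minimax error probability in (1.1), or a lower bound specific to the left Gram matrix.

Our *main contribution* is to answer both questions for the class of models in Section 2.2, which imposes a density bound on the factors and concentration and weak stationarity on the errors. The upper and lower bounds are non-asymptotic, and they match up to a constant in the base of a power of order $T$. Unknown stationary dependence turns out to cost nothing in rate, provided that the right Gram matrix is used. The left Gram matrix loses information even when the error law is known and has range one in time.

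Two tools are borrowed. Removing Toeplitz noise by a linear transformation is the covariance differencing of array processing (Prasad et al. [16]), and we use the displacement operator of Kailath, Kung and Morf [11]. The spectrum after a random rank-one update has a density of Dixon–Anderson type (Forrester and Rains [7]). The new steps are a small-ball inequality with the exact exponent for the displacement of a Wishart matrix, and a lower bound on the overlap between the spectral laws after one and two updates.

Section 2 gives the conditions and Section 3 the main results. Section 4 treats pervasive factors and short panels, and Section 5 concludes. All proofs are in the appendices.

## 2. Notation and preliminary conditions

### 2.1. Notation

We write $s_j(M)$ and $\lambda_j(M)$ for singular values and eigenvalues in decreasing order, and $\|M\|$ and $\|M\|_{\mathbb F}$ for the spectral and Frobenius norms. For $x_1>\dots>x_m$, let $\Delta(x)=\prod_{i<j}(x_i-x_j)$. The displacement of a $T\times T$ matrix $M$ is
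$$\nabla M=(M_{st}-M_{s+1,t+1})_{1\le s,t\le T-1}.$$
It vanishes on Toeplitz matrices, and $\|\nabla M\|\le2\|M\|$.

Fix an integer $L\ge2$ and a number $\kappa\ge3$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $(L,\kappa)$, and $a\asymp b$ means $cb\le a\le Cb$.

### 2.2. Conditions

**Condition 2.1.** $1\le K\le L$, the matrix $A$ is deterministic, and the eigenvalues of $A^\top A$ lie in $[\theta,\kappa\theta]$.

The parameter $\theta$ is the factor strength. Pervasive factors correspond to $\theta=p$.

**Condition 2.2.** $F$ is independent of $U$ and has a Lebesgue density bounded by $\kappa^{TK}\exp(-\|F\|_{\mathbb F}^2/\kappa)$.

For suitable $\kappa$, this holds for every centered stationary Gaussian process with bounded spectral density and nonsingular one-step prediction error covariance.

**Condition 2.3.** The errors are centered, and $\mathbb E u_tu_s^\top$ depends only on $t-s$. The vector $u=\operatorname{vec}U$ satisfies $\|\mathbb Euu^\top\|\le\kappa$. For every symmetric $B$ and $x>0$,
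$$\mathbb P\big\{|u^\top Bu-\mathbb Eu^\top Bu|>\kappa(\|B\|_{\mathbb F}\sqrt x+\|B\|x)\big\}\le2e^{-x}.$$

This holds for stationary Gaussian errors with $\|\mathbb Euu^\top\|\le\kappa/2$. For suitable $\kappa$ it also holds for linear processes $u_t=\sum_j\Psi_je_{t-j}$ with $\sum_j\|\Psi_j\|$ bounded, when the coordinates of the $e_t$ are independent, standardized and uniformly sub-Gaussian (Rudelson and Vershynin [17]). No separability of the covariance is required.

Let $\mathcal M$ be the class of models (1.1) satisfying these three conditions. Define
$$R=\inf_{\widehat K}\sup_{\mathcal M}\mathbb P(\widehat K\ne K),$$
and let $R_{\rm left}$ be the same quantity with the infimum restricted to functions of $YY^\top$. Randomized estimators are allowed in both.

Put $\gamma=p/T$. We work in the range
$$T\ge3L+2,\qquad p\ge\max(96,2L),\qquad e(1+\sqrt\gamma)\le\theta\le p, \tag{2.1}$$
and set
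$$n=T-L+1,\qquad \ell=\log\frac{\theta}{1+\sqrt\gamma},\qquad \varepsilon=\frac{\ell+\sqrt{\gamma\ell}}{\theta},\qquad \varepsilon_{\rm left}=\min\Big\{1,\frac{\ell+\gamma}{\theta}\Big\}.$$
In this range,
$$n\ge 2T/3,\qquad \ell\ge1,\qquad e^{-\ell}\le\varepsilon\le\ell e^{-\ell}\le e^{-\ell/2}. \tag{2.2}$$

## 3. Main results

Let $\tau=16\kappa(T\ell+\sqrt{pT\ell})=16\kappa T\theta\varepsilon$, and define
$$\widehat K_{\rm right}=\Big\lceil\tfrac12\,\#\{j:s_j(\nabla(Y^\top Y))>\tau\}\Big\rceil .$$
The displacement removes the mean contribution of stationary errors and turns a signal of rank $K$ into one of rank at most $2K$.

**Theorem 3.1 (Minimax error probability).** *Under (2.1),*
$$(c\varepsilon)^{n/2}\le R\le\sup_{\mathcal M}\mathbb P(\widehat K_{\rm right}\ne K)\le(C\varepsilon)^{n/2}.$$
*The lower bound holds already for the models in $\mathcal M$ where $K\in\{L-1,L\}$, $A^\top A=\theta I_K$, and all entries of $F$ and $U$ are independent $N(0,1)$.*

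The lower bound comes from samples in which the smallest squared singular value of $F$ is of order $\varepsilon T$. Such samples have probability about $\varepsilon^{n/2}$, and one factor is then too small to be detected at the required confidence. The upper bound shows that the same rate is achievable over all of $\mathcal M$.

We next restrict the estimator to the left Gram matrix and reveal the error law to it. For a positive definite Toeplitz matrix $\Gamma$, let $\mathcal M_\Gamma$ consist of the following models. The number $K$ is $1$ or $2$, and the eigenvalues of $A^\top A$ lie in $[\theta,3\theta]$. The entries of $F$ are independent $N(0,1)$, and the rows of $U$ are independent $N(0,\Gamma)$ and independent of $F$. Let $R_{\rm left}(\Gamma)$ be the minimax error probability over $\mathcal M_\Gamma$ among functions of $YY^\top$.

**Theorem 3.2 (Known moving average errors).** *Let $0<\rho\le1/2$, and let $\Gamma$ be the MA(1) covariance matrix with diagonal entries $1$ and adjacent entries $\rho/2$. If $T\ge2$, $p\ge96$ and $\theta\ge\rho\gamma$, then*
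$$R_{\rm left}(\Gamma)\ge\Big(c_0\frac{\rho\gamma}{\theta}\Big)^{(T-1)/2},$$
*where $c_0>0$ is an absolute constant.*

For $\theta=p$ the bound is $(c_0\rho/T)^{(T-1)/2}$, however large $p$ is. The reason is that the first factor moves the eigenvalues of $\Gamma$ to random positions in the gaps between them. With substantial probability, a small second factor leaves them in the same gaps, and the resulting spectrum could equally have come from one factor.

The theorem identifies the exact cost of using the left Gram matrix. Define
$$\widehat K_{\rm left}=\#\{j:\lambda_j(YY^\top)>\kappa p+\tau\}.$$

**Theorem 3.3 (Minimax error probability for the left Gram matrix).** *Under (2.1),*
$$(c\varepsilon_{\rm left})^{n/2}\le R_{\rm left}\le\sup_{\mathcal M}\mathbb P(\widehat K_{\rm left}\ne K)\le(C\varepsilon_{\rm left})^{n/2}.$$

Thus the two rates agree when $\gamma\le\ell$. When $\ell<\gamma\le\theta$, their bases differ by a factor of order $\sqrt{\gamma/\ell}$.

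## 4. Applications to pervasive factor models

### 4.1. Optimal exponential bounds

**Corollary 4.1.** *Let $\theta=p$, $T\ge3L+2$ and $p\ge\max(96,2L)$. Then*
$$R^{2/n}\asymp\frac{\log p}{p}+\sqrt{\frac{\log p}{pT}},\qquad R_{\rm left}^{2/n}\asymp\frac{\log p}{p}+\frac1T .$$
*In particular, if $T\to\infty$ and $\log p/\log T\to\alpha\in(1,\infty)$, then*
$$\log\frac1R\sim\frac{1+\alpha}{4}\,T\log T,\qquad \log\frac1{R_{\rm left}}\sim\frac12\,T\log T .$$

When $p\ll T$, the exponent $cT$ in Theorem 4.1 of [20] can therefore be raised on $\mathcal M$ to $(1+o(1))(T/2)\log p$ as $p\to\infty$, and no further. When $p/(T\log p)\to\infty$, the exponent $cp$ stated there cannot be attained by any estimator, even for independent standard normal factors and errors.

**Remark 4.1.** Our upper bounds use density and concentration assumptions that [20] does not make. Our lower bounds use independent normal factors, and errors that are independent across rows and either white or MA(1). Rotating and slightly perturbing $A$ makes $A^\top A$ diagonal with distinct entries, with an arbitrarily small effect on the law of $Y$ in total variation. For $\theta=p$, these models then satisfy the identification, pervasiveness, stationarity, mixing, summability and tail conditions of [20].

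Condition 2.3(iii) of [20] also contains cardinality restrictions. Read literally, they exclude even i.i.d. $N(0,1)$ errors when $T\le p^2$ and $p$ is large, since in their notation $S_1(i,i,k,k)=1/T$ for all $k\ne i$. We follow the authors' stated reading, under which cross-sectionally independent errors are admissible. Their simulations use i.i.d. normal errors.

### 4.2. Short panels

For fixed $T\ge3L+2$ and $\theta=p\to\infty$, Corollary 4.1 shows that $R$ has exact order $(\log p/p)^{(T-L+1)/4}$, whereas $R_{\rm left}$ stays bounded away from zero. The next result identifies the known Gaussian error laws under which the left Gram matrix can separate one factor from two.

**Proposition 4.2.** *Fix $T\ge2$ and a positive definite Toeplitz matrix $\Gamma$, and let $\theta=p\to\infty$. If $\Gamma$ has a repeated eigenvalue, then $R_{\rm left}(\Gamma)\to0$. Otherwise $\inf_{p\ge96}R_{\rm left}(\Gamma)>0$.*

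A symmetric tridiagonal matrix with nonzero adjacent entries has simple eigenvalues. The second case therefore includes every MA(1) process and, by inverting $\Gamma$, every stationary AR(1) process with a nonzero coefficient.

## 5. Conclusions

Over $\mathcal M$ and in the range (2.1), we have determined the minimax probability of miscounting factors up to a constant in its base, both for general estimators and for functions of the left Gram matrix. The thresholds use $\kappa$ and the logarithmic quantity $\ell$, and we have not optimized their constants. We have not determined the exact exponent for $T<3L+2$.

## Appendix A. Proofs of the main results

The lemmas cited here are proved in Appendix C.

### A.1. Upper bounds in Theorems 3.1 and 3.3

Write $Y^\top Y=\theta HH^\top+G+E$ as in Lemma C.2, and let $\beta=(T-K+1)/2$. Take $x=4T\ell$ in that lemma. Since $2\cdot9^T\le e^{3T}$, the event $\mathcal E=\{\|E\|\le\tau/2\}$ satisfies
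$$\mathbb P(\mathcal E^c)\le e^{-T\ell}\le\varepsilon^T .$$

On $\mathcal E$, the matrices $\nabla(Y^\top Y)$ and $\theta\nabla(HH^\top)$ differ by at most $\tau$ in norm. The second has rank at most $2K$, so $\widehat K_{\rm right}\le K$. If the inequality is strict, then
$$s_{2K-1}(\nabla(HH^\top))\le2\tau/\theta=32\kappa\varepsilon T .$$
By Lemmas C.2 and C.3, this has probability at most $C^T(C\varepsilon)^\beta$.

Also on $\mathcal E$, we have $\lambda_{K+1}(Y^\top Y)\le\|G+E\|\le\kappa p+\tau$, so $\widehat K_{\rm left}\le K$. Since $G+E\succeq0$, strict inequality implies
$$s_K(H)^2\le(\kappa p+\tau)/\theta\le CT(\ell+\gamma)/\theta .$$
By Lemmas C.1 and C.2, this has probability at most $C^T\{C(\ell+\gamma)/\theta\}^\beta$.

Finally, $\beta\ge n/2\ge T/3$, so $C^T$ can be absorbed in the base. If the resulting base is below one, $\beta$ can be replaced by $n/2$. Otherwise the claimed bound is trivial. The term $\varepsilon^T$ is absorbed in both bounds because $\varepsilon\le\frac32\varepsilon_{\rm left}$. ∎

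### A.2. Lower bound in Theorem 3.1

Let $r$ be the largest error probability of an estimator over the stated models, and let $\mathcal D=\{\widehat K=L\}$.

*Step 1: priors.* For $K\in\{L-1,L\}$, draw $A/\sqrt\theta$ as a uniform orthonormal $K$-frame. Let $x_1>\dots>x_K$ be the eigenvalues of $F^\top F$. By orthogonal invariance, $Y$ has the law of
$$\sum_{j\le K}\sqrt{\theta x_j}\,w_jv_j^\top+U,$$
where $(w_j)$ and $(v_j)$ are uniform orthonormal frames, independent of each other and of $(x,U)$. Write $x'=(x_1,\dots,x_{L-1})$. The law of $Y$ given the eigenvalues is denoted by $P_{x',x_L}$ when $K=L$, and it equals $P_{x',0}$ when $K=L-1$.

The eigenvalue density is (Muirhead [13], Corollary 3.2.19)
$$g_K(x)=\frac{\pi^{K^2/2}\,\Delta(x)}{2^{KT/2}\,\Gamma_K(K/2)\,\Gamma_K(T/2)}\prod_{j\le K}x_j^{(T-K-1)/2}e^{-x_j/2},$$
where $\Gamma_K$ is the multivariate gamma function. If $h_n$ is the $\chi_n^2$ density, it follows that
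$$g_L(x',x_L)=c_L\,g_{L-1}(x')\,h_n(x_L)\prod_{j<L}\frac{x_j-x_L}{\sqrt{x_j}},$$
with $c_L>0$ depending only on $L$.

Take $c_1$ from Lemma C.1, and put $x_*=a\varepsilon T$ with $a=\min(1/12,c_1^2/2)$. On the region
$$\mathcal S=\{x_{L-1}\ge c_1^2T,\ x_L\le x_*\}$$
we have $g_L\ge c\,g_{L-1}h_n$. The condition on $x'$ has probability at least $1/2$ under $g_{L-1}$. Moreover,
$$\pi_*:=\mathbb P(\chi_n^2\le x_*)\ge \frac{e^{-x_*/2}(x_*/2)^{n/2}}{\Gamma(n/2+1)}\ge(c\varepsilon)^{n/2}.$$

*Step 2: a second moment bound.* Fix $x_L\le x_*$, and put $s=\theta x_L$. Condition on both frames except $w_L$. Then $w_L$ is uniform on the unit sphere of a space of dimension $q=p-L+1\ge p/2$. With $w_L'$ a conditionally independent copy, the likelihood ratio of $P_{x',x_L}$ to $P_{x',0}$ has conditional second moment
$$\mathbb E\exp(s\langle w_L,w_L'\rangle)\le\exp\big(\min\{s,s^2/(2q)\}\big).$$
Here $s\le a(T\ell+\sqrt{pT\ell})$. If $p\le T\ell$, then $s\le2aT\ell$. Otherwise $s^2/(2q)\le4a^2T\ell$. In both cases the second moment is at most $M=e^{T\ell/6}$.

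The Cauchy–Schwarz inequality and $1-t+t^2\ge3/4$ now give, first conditionally and then on average,
$$P_{x',x_L}(\mathcal D^c)+M\,P_{x',0}(\mathcal D)\ge3/4 .$$

*Step 3: integration.* Since $\int g_{L-1}(x')P_{x',0}(\mathcal D)\,dx'\le r$, we obtain
$$r\ge c\int_{\mathcal S}g_{L-1}h_n\,P_{x',x_L}(\mathcal D^c)\ge c\,\pi_*(3/8-Mr).$$
Hence $r\ge1/(4M)$ or $r\ge c\pi_*/8$. By (2.2), $1/M\ge e^{-n\ell/4}\ge\varepsilon^{n/2}$. This proves the bound. ∎

### A.3. Proof of Theorem 3.2

Constants in this proof are absolute. Steps 1 and 2 apply to any $\Gamma$ with simple eigenvalues $d_1>\dots>d_T$.

*Step 1: reduction to two spectral laws.* Put $v=2\theta/p$, and draw the entries of $A$ independently from $N(0,v)$. For $K\le2$,
$$\mathbb E\|A^\top A/(2\theta)-I_K\|_{\mathbb F}^2=K(K+1)/p\le6/p .$$
Thus $A$ violates the constraint of $\mathcal M_\Gamma$ with probability at most $24/p\le1/4$, independently of $F$.

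Given $F$, the rows of $Y$ are independent $N(0,\Gamma+vFF^\top)$. Let $\mu=(\mu_1,\dots,\mu_T)$ be the eigenvalues of this covariance matrix. Then $YY^\top$ has the conditional law of $\sum_j\mu_jz_jz_j^\top$, with independent $z_j\sim N(0,I_p)$. For an estimator based on $YY^\top$, it follows that $\mathbb P(\widehat K=2\mid F)=\psi(\mu)$, with the same function $\psi$ for both values of $K$.

Let $q_K$ be the density of $\mu$ under $K$ factors. The largest error probability over $\mathcal M_\Gamma$ is at least each of
$$\int(\psi-1/4)_+\,q_1\qquad\text{and}\qquad\int(3/4-\psi)_+\,q_2 .$$
Adding the two bounds gives
$$R_{\rm left}(\Gamma)\ge\frac14\int\min(q_1,q_2). \tag{A.1}$$

*Step 2: the two densities.* Suppose that $\mu_1>d_1>\mu_2>\dots>\mu_T>d_T$, and put $S=\sum_i(\mu_i-d_i)$. Lemma C.4 gives
$$q_1(\mu)\ge(2\pi v)^{-T/2}e^{-S/(2v)}\sqrt{\frac{\Delta(\mu)}{\Delta(d)}}\ \prod_i(\mu_i-d_i)^{-1/2}. \tag{A.2}$$

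The columns of $F$ are independent and rotation invariant. Hence $q_2(\mu)=\int q(\nu\mid d)\,q(\mu\mid\nu)\,d\nu$ in the notation of that lemma. Every $\nu$ with $d_i<\nu_i<\mu_i$ for all $i$ satisfies both interlacing requirements. Apply Lemma C.4 twice on this box. The factors $\Delta(\nu)$ cancel, and
$$\int_{d_i}^{\mu_i}\{(\nu_i-d_i)(\mu_i-\nu_i)\}^{-1/2}d\nu_i=\pi .$$
Therefore
$$q_2(\mu)\ge(2v)^{-T}e^{-S/(2v)}\sqrt{\frac{\Delta(\mu)}{\Delta(d)}}. \tag{A.3}$$

*Step 3: their overlap.* For the MA(1) matrix, $d_j=1+\rho\cos\omega_j$ with $\omega_j=j\pi/(T+1)$. Put $b=vT=2\theta/\gamma$, so that $b\ge2\rho$. Consider the box
$$b\le\mu_1-d_1\le2b,\qquad d_j<\mu_j<d_{j-1}\quad(2\le j\le T).$$
There $S\le2b+2\rho\le3vT$, and $\prod_i(\mu_i-d_i)\le(3v)^T$ by the arithmetic–geometric mean inequality. By (A.2) and (A.3), both densities are at least $(cT/b)^T\sqrt{\Delta(\mu)/\Delta(d)}$.

With $\mu'=(\mu_2,\dots,\mu_T)$, we have $\Delta(\mu)\ge b^{T-1}\Delta(\mu')$. Integration over $\mu_1$ yields
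$$\int\min(q_1,q_2)\ge(cT)^Tb^{-(T-1)/2}\int\sqrt{\frac{\Delta(\mu')}{\Delta(d)}}\,d\mu'. \tag{A.4}$$
Integrating the Vandermonde determinant row by row gives $\int\Delta(\mu')\,d\mu'=\Delta(d)/(T-1)!$. Let $\Delta_*$ be the supremum of $\Delta(\mu')$ over the box. The integral on the right of (A.4) is then at least
$$\frac1{(T-1)!}\sqrt{\frac{\Delta(d)}{\Delta_*}}.$$

Write $\mu_j=1+\rho\cos\phi_j$ for $j\ge2$, and express $\Delta(\mu')$ in Chebyshev polynomials of the first kind. Their values lie in $[-1,1]$, so Hadamard's inequality gives
$$\Delta_*\le(\rho/2)^{(T-1)(T-2)/2}\,2^T\,T^{T/2}.$$
Chebyshev polynomials of the second kind give
$$\Delta(d)=(\rho/2)^{T(T-1)/2}\,\frac{|\det(\sin k\omega_j)_{j,k\le T}|}{\prod_j\sin\omega_j}\ge(\rho/2)^{T(T-1)/2}(T/2)^{T/2},$$
because the sine matrix is $\sqrt{(T+1)/2}$ times an orthogonal matrix. Thus $\Delta(d)/\Delta_*\ge c^T\rho^{T-1}$.

Since $(T-1)!\le T^T$, the right side of (A.4) is at least $c^T(\rho/b)^{(T-1)/2}$. As $\rho/b=\rho\gamma/(2\theta)$ and $T\ge2$, (A.1) proves the theorem. ∎

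### A.4. Lower bound in Theorem 3.3

Theorem 3.1 gives $R_{\rm left}\ge(c\ell/\theta)^{n/2}$. Put $m=\min(1,\gamma/\theta)$, and apply Theorem 3.2 with $\rho=\min(1/2,\theta/\gamma)$. Here $\|\Gamma\|\le3/2$, so $\mathcal M_\Gamma\subset\mathcal M$ and
$$R_{\rm left}\ge(c_0m/2)^{(T-1)/2}.$$
Since $\theta\le p$, we have $m\ge1/T$, and hence $m^{(L-2)/2}\ge c^T$. It follows that $R_{\rm left}\ge(cm)^{n/2}$. Finally, $\varepsilon_{\rm left}\le2\max(\ell/\theta,m)$. ∎

## Appendix B. Proofs for Section 4

**Proof of Corollary 4.1.** For $\theta=p\ge96$, the last requirement of (2.1) holds, and $\frac12\log p-\log2\le\ell\le\log p$. Substitute into Theorems 3.1 and 3.3. ∎

**Proof of Proposition 4.2.** Suppose that the eigenvalues of $\Gamma$ are simple. In Section A.3 we have $v=2$, so $q_1$ and $q_2$ do not depend on $p$. By (A.2) and (A.3), both are positive on a common open set. Now apply (A.1).

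Suppose instead that $\Gamma$ has an eigenvalue $d$ of multiplicity $m\ge2$. Let $\delta(M)$ be the $(m-1)$th smallest singular value of $M-dI_T$. This function is $1$-Lipschitz in the spectral norm, and $\delta(Y^\top Y/p)$ is determined by $YY^\top$.

Apply Lemma C.2 with $\kappa=\max(3,2\|\Gamma\|)$. Here $G=(p-K)\Gamma$, so uniformly over $\mathcal M_\Gamma$,
$$\delta(Y^\top Y/p)=\delta(\Gamma+HH^\top)+O_{\mathbb P}(p^{-1/2}).$$
For $K=1$, the first term on the right is zero.

For $K=2$, the matrix $\Gamma-dI_T+HH^\top$ has rank $T-m+2$ when the columns of $H$ are orthonormal vectors in the $d$-eigenspace. Some minor of this order is therefore a nonzero polynomial in $H$, and $\delta(\Gamma+HH^\top)>0$ for almost every $H$. By (C.2), $\mathbb P\{\delta(\Gamma+HH^\top)\le\eta\}\to0$ uniformly as $\eta\to0$.

The rule that chooses $K=1$ exactly when $\delta(Y^\top Y/p)\le p^{-1/4}$ is thus uniformly consistent. ∎

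## Appendix C. Technical lemmas

Throughout, $1\le K\le L$, the matrix $Z$ is $T\times K$ with independent $N(0,1)$ entries, and $\beta=(T-K+1)/2$.

**Lemma C.1.** *If $T\ge3K+2$, then $\mathbb P\{s_K(Z)^2\le tT\}\le(Ct)^\beta$ for all $t>0$. There are constants $0<c_1\le1\le C_1$, depending only on $L$, such that*
$$\mathcal G=\{c_1\sqrt T\le s_K(Z)\le s_1(Z)\le C_1\sqrt T\}$$
*has probability at least $1/2$.*

**Proof.** We have $s_K(Z)^{-2}\le\operatorname{tr}(Z^\top Z)^{-1}=\sum_k\delta_k^{-2}$, where $\delta_k$ is the distance from column $k$ to the span of the others. Each $\delta_k^2$ is $\chi^2_{2\beta}$. A union bound and $\mathbb P(\chi_m^2\le y)\le(ey/m)^{m/2}$ prove the first claim. The second follows from the first and Markov's inequality for $\|Z\|_{\mathbb F}^2$. ∎

**Lemma C.2.** *Under Conditions 2.1–2.3 with $\theta\ge1$, we can write $Y^\top Y=\theta HH^\top+G+E$. Here $H$ is $T\times K$, the matrix $G$ is deterministic and Toeplitz, $\|G\|\le\kappa p$, and $G+E\succeq0$. For every $x>0$ and every Borel set $\mathcal B$,*
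$$\mathbb P\{\|E\|>2\kappa(\sqrt{px}+x)\}\le2\cdot9^Te^{-x}, \tag{C.1}$$
$$\mathbb P(H\in\mathcal B)\le C^T\,\mathbb P(2\kappa Z\in\mathcal B). \tag{C.2}$$

**Proof.** Put $D=(A^\top A)^{1/2}$, $W=AD^{-1}$ and $P=I_p-WW^\top$. Define
$$H=\theta^{-1/2}Y^\top W,\qquad G=\mathbb EU^\top PU,\qquad E=U^\top PU-G .$$
The decomposition holds because $PY=PU$. Weak stationarity makes $G$ Toeplitz.

For a unit vector $z$, we have $z^\top U^\top PUz=u^\top(zz^\top\otimes P)u$. The matrix $zz^\top\otimes P$ is a projection of rank at most $p$. This gives $\|G\|\le\kappa p$. The unit sphere has a $1/4$-net with at most $9^T$ points, and $\|E\|$ is at most twice the maximum of $|z^\top Ez|$ on the net. Condition 2.3 now gives (C.1).

Next, $H$ is the sum of the independent matrices $\theta^{-1/2}FD$ and $N=\theta^{-1/2}U^\top W$. The first has density at most $\kappa^{TK}\exp(-\|h\|_{\mathbb F}^2/\kappa^2)$. Condition 2.3 with $B=I_T\otimes WW^\top$ gives
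$$\mathbb P\{\|N\|_{\mathbb F}^2>2\kappa(TK+x)\}\le2e^{-x},$$
and hence $\mathbb E\exp\{\|N\|_{\mathbb F}^2/(4\kappa^2)\}\le3e^{TK/2}$. Since $\|h-N\|_{\mathbb F}^2\ge\|h\|_{\mathbb F}^2/2-\|N\|_{\mathbb F}^2$, the density of $H$ is at most
$$\kappa^{TK}\,\mathbb E\,e^{-\|h-N\|_{\mathbb F}^2/(4\kappa^2)}\le C^Te^{-\|h\|_{\mathbb F}^2/(8\kappa^2)}.$$
This proves (C.2). ∎

**Lemma C.3 (Small-ball inequality for the displacement).** *If $T\ge3K+2$, then for all $t>0$,*
$$\mathbb P\{s_{2K-1}(\nabla(ZZ^\top))\le tT\}\le(Ct)^{\beta}.$$

**Proof.** *Step 1: reduction to a negative moment.* Let $Z^-$ and $Z^+$ be $Z$ without its last and first row, respectively. Put
$$X=(Z^-,Z^+),\qquad \xi(Z)=s_{2K-1}(X)\,s_{2K}(X).$$
Then $\nabla(ZZ^\top)=XJX^\top$, where $J=\operatorname{diag}(I_K,-I_K)$. Its first $2K$ singular values are those of $(X^\top X)^{1/2}J(X^\top X)^{1/2}$.

The product of the two smallest singular values is supermultiplicative on square matrices. This follows by applying the submultiplicativity of $s_1s_2$ to inverses. Consequently
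$$s_{2K-1}(\nabla(ZZ^\top))\ge\xi(Z).$$

Write $Z=Q(Z^\top Z)^{1/2}$. The frame $Q$ is independent of $Z^\top Z$, and
$$s_K(Z)^2\,\xi(Q)\le\xi(Z)\le s_1(Z)^2\,\xi(Q).$$
Conditioning on $Q$ and using Lemma C.1, we see that it suffices to prove $\mathbb E\xi(Q)^{-\beta}\le C^T$.

Put $y_1=s_{2K}(X)/\sqrt T$ and $y_2=s_{2K-1}(X)/\sqrt T$. Since $\mathcal G$ is independent of $Q$,
$$\mathbb E\xi(Q)^{-\beta}\le2C_1^{2\beta}\,\mathbb E\big[(y_1y_2)^{-\beta}\mathbf 1_{\mathcal G}\big]. \tag{C.3}$$
On $\mathcal G$, we have $\|X\|\le C_1\sqrt{2T}$. Let $r_0=c_1/2$.

*Step 2: one small singular value.* For a unit vector $z=(a,b)\in\mathbb R^K\times\mathbb R^K$, we have $(Xz)_t=a^\top Z_t+b^\top Z_{t+1}$, where $Z_t$ is row $t$ of $Z$. Successive conditioning, forward or backward in time, shows that the covariance of $Xz$ has determinant at least
$$\max(\|a\|^2,\|b\|^2)^{T-1}\ge2^{-(T-1)}.$$
A ball of radius $r\sqrt T$ in $\mathbb R^{T-1}$ has volume at most $(Cr)^{T-1}$. Thus $\mathbb P(\|Xz\|\le r\sqrt T)\le C^Tr^{T-1}$. An $r$-net of the sphere with $(C/r)^{2K-1}$ points gives
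$$\mathbb P(y_1\le r,\ \mathcal G)\le C^Tr^{T-2K},\qquad 0<r\le r_0. \tag{C.4}$$

*Step 3: two small singular values.* Suppose that $\mathcal G$ holds and $y_2\le r_0$. Let $z,z'$ be right singular vectors of $X$ for $y_1,y_2$, and let $\Pi$ be their span. Then $\|Xy\|\le r_0\sqrt T\|y\|$ for $y\in\Pi$. For every unit $w\in\mathbb R^K$,
$$\max(\|Z^-w\|,\|Z^+w\|)\ge\|Zw\|/\sqrt2\ge c_1\sqrt{T/2}.$$
It follows that, for all such $w$,
$$\max\{\operatorname{dist}((w,0),\Pi),\operatorname{dist}((0,w),\Pi)\}\ge\frac{c_1/\sqrt2-r_0}{\sqrt2\,C_1}>0. \tag{C.5}$$
Let $\mathcal K$ be the set of orthonormal pairs whose span satisfies (C.5) for all unit $w$. It is compact and does not depend on $T$. For $K=1$ it is empty, and so is the event under consideration.

Fix $(z,z')=((a,b),(a',b'))\in\mathcal K$, and define
$$\phi(\zeta)=(a+\zeta b)\wedge(a'+\zeta b').$$
This polynomial is not identically zero. Suppose otherwise. Then $a\wedge a'=0$, so a rotation of the pair within its span makes $a'=0$. Orthogonality and $b\wedge b'=0$ force $b=0$. The linear coefficient then gives $a=\pm b'$, contrary to (C.5). By compactness, the largest modulus among the coefficients of the coordinates of $\phi$ is at least some $c>0$, uniformly on $\mathcal K$.

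The pairs $((Xz)_t,(Xz')_t)$ are a segment of a stationary bivariate Gaussian moving average. By the Cauchy–Binet formula, its spectral density $\Sigma(\omega)/(2\pi)$ satisfies $\det\Sigma(\omega)=\|\phi(e^{i\omega})\|^2$. The Kolmogorov–Szegő formula (Wiener and Masani [19]) states that its one-step prediction error covariance has determinant
$$\exp\Big\{\frac1{2\pi}\int_0^{2\pi}\log\det\Sigma(\omega)\,d\omega\Big\}.$$
For a polynomial of degree at most two, the geometric mean of its modulus on the unit circle is at least half the modulus of any coefficient (Mahler [12]). The displayed determinant is therefore bounded below uniformly on $\mathcal K$.

Prediction from a finite past has a larger error covariance, so the covariance of $(Xz,Xz')$ has determinant at least $c^T$. Hence
$$\mathbb P(\|Xz\|\le Cr_1\sqrt T,\ \|Xz'\|\le Cr_2\sqrt T)\le C^T(r_1r_2)^{T-1}.$$

For $i=1,2$, partition the sphere into at most $(C/r_i)^{2K-1}$ cells of diameter at most $r_i$. Choose one pair in $\mathcal K$ from each product of cells that meets $\mathcal K$. A union bound over these pairs, with $\|X\|\le C_1\sqrt{2T}$, gives
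$$\mathbb P(y_1\le r_1,\ y_2\le r_2,\ \mathcal G)\le C^T(r_1r_2)^{T-2K},\qquad 0<r_1,r_2\le r_0. \tag{C.6}$$

*Step 4: summation.* By (C.4), $y_1>0$ almost surely on $\mathcal G$. Partition $\mathcal G$ according to
$$\min(y_1,r_0)\in(r_02^{-i-1},r_02^{-i}],\qquad \min(y_2,r_0)\in(r_02^{-j-1},r_02^{-j}],\qquad i\ge j\ge0 .$$
Each part has probability at most $C^T2^{-(i+j)(T-2K)}$. This is trivial for $i=j=0$. It follows from (C.4) for $i>j=0$, and from (C.6) for $j\ge1$. Thus
$$\mathbb E\big[(y_1y_2)^{-\beta}\mathbf 1_{\mathcal G}\big]\le C^T\sum_{i,j\ge0}2^{-(i+j)(T-2K-\beta)}.$$
Since $T-2K-\beta=(T-3K-1)/2\ge1/2$, the series is bounded by an absolute constant. Together with (C.3), this completes the proof. ∎

**Lemma C.4.** *Let $B$ be symmetric with eigenvalues $d_1>\dots>d_T$, let $f\sim N(0,I_T)$, and let $v>0$. The eigenvalues of $B+vff^\top$ have a density $q(\mu\mid d)$ supported on $\mu_1>d_1>\dots>\mu_T>d_T$. On this set,*
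$$q(\mu\mid d)\ge(2\pi v)^{-T/2}\exp\Big\{-\sum_i\frac{\mu_i-d_i}{2v}\Big\}\sqrt{\frac{\Delta(\mu)}{\Delta(d)}}\ \prod_i(\mu_i-d_i)^{-1/2}.$$

**Proof.** We first recall the derivation of the exact density (see [7]). In an eigenbasis of $B$, put $w_j=vf_j^2$. Then
$$\prod_i\frac{x-\mu_i}{x-d_i}=1-\sum_j\frac{w_j}{x-d_j}.$$
This is a bijection between positive vectors $w$ and strictly interlacing vectors $\mu$. It satisfies
$$w_j=\frac{\prod_i|\mu_i-d_j|}{\prod_{i\ne j}|d_i-d_j|},\qquad \sum_jw_j=\sum_i(\mu_i-d_i).$$
Since $\partial w_j/\partial\mu_i=w_j/(\mu_i-d_j)$, Cauchy's determinant formula gives the Jacobian $\Delta(\mu)/\Delta(d)$. Therefore
$$q(\mu\mid d)=(2\pi v)^{-T/2}\exp\Big\{-\sum_i\frac{\mu_i-d_i}{2v}\Big\}\,\Delta(\mu)\prod_{i,j}|\mu_i-d_j|^{-1/2}.$$
For $i<j$,
$$(\mu_i-\mu_j)(d_i-d_j)-(\mu_i-d_j)(d_i-\mu_j)=(\mu_i-d_i)(\mu_j-d_j)>0 .$$
Hence $\prod_{i,j}|\mu_i-d_j|\le\Delta(\mu)\Delta(d)\prod_i(\mu_i-d_i)$, which gives the bound. ∎
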